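\documentclass[draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Gaussian integrals on non-compact Grassmannians\\
(the high-rank limit and a uniform expansion)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Let $M$ be a Riemannian symmetric space of non-compact type, with base point $o$ and dimension $d$. Its Gaussian integral, and the Euclidean counterpart of this integral, are
$$
Z(\sigma)=\int_M e^{-\mathrm{dist}^2(o,\,\cdot\,)/2\sigma^2}\,d\mathrm{vol},\qquad z(\sigma)=(2\pi\sigma^2)^{d/2}.
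$$
In statistics, $Z(\sigma)$ normalises the Riemannian Gaussian distribution~\cite{shbv}. When the isometry group is complex, it is also a Chern-Simons partition function~\cite{marino}. Said~\cite{said} studied the high-rank limit of $p^{-2}\log(Z/z)$, in which the rank $p$ tends to infinity and $t=p\sigma^2$ is fixed. He evaluated this limit in the complex case and gave a variational formula for all the classical spaces. By rescaling the variational problem to the complex case, he then obtained closed forms for symmetric cones and for classical domains of type $C$.

This rescaling is not available when a root multiplicity is proportional to the rank. That happens in three of the eleven classical families, the non-compact Grassmannians
\begin{equation}\label{eq:spaces}
\frac{\mathrm{SO}_o(p,q)}{\mathrm{SO}(p)\times\mathrm{SO}(q)}\ \ (\beta=1),\qquad
\frac{\mathrm{SU}(p,q)}{\mathrm{S}(\mathrm{U}(p)\times\mathrm{U}(q))}\ \ (\beta=2),\qquad
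\frac{\mathrm{Sp}(p,q)}{\mathrm{Sp}(p)\times\mathrm{Sp}(q)}\ \ (\beta=4),
\end{equation}
as soon as $q/p\to\delta>1$. For these spaces, \cite[Proposition 4]{said} gives the limit through an unevaluated infimum $E_{BC}$, with no rate of convergence.

This paper evaluates the limit for every $\delta\geq1$ and $t>0$. The answer consists of single integrals of elementary functions, with two parameters which are fixed by two elliptic integrals. The limit is also shown to be the first term of an expansion which is uniform in all the parameters. With the metric of~\cite{said}, put $s=\beta\sigma^2/4$. Then, for the spaces (\ref{eq:spaces}) and each $n\geq1$,
$$
\Big|\log\frac{Z(\sigma)}{z(\sigma)}-\sum_{j=0}^{n-1}s^{j-2}F_j(ps,qs)\Big|\leq C_n\,pq\,\sigma^{2n}\qquad\text{for all } 1\leq p\leq q \text{ and } \sigma>0,
$$
where $C_n$ depends only on $n$. If $n\geq2$ and $\sigma\leq1$, the error is also at most $C_n\,p\,\sigma^{2n-2}$, whatever the value of $q$. The coefficients $F_0,F_1,F_2$ are computed explicitly. For bounded $t$, they give $Z(\sigma)$ itself with relative error $O(1/p)$, uniformly over $q\geq p$.

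The starting point is a change of variables which turns $Z(\sigma)$ into the partition function of a log-gas. It was applied to square Siegel domains in~\cite{hsm,shm} (see also~\cite{st}). The expansion is obtained from loop equations, following Johansson~\cite{johansson} and Borot and Guionnet~\cite{bg}. The latter prove an expansion to all orders for a fixed regular one-cut potential, with each edge either soft or hard. What is new in the expansion above is its uniformity. The support may become arbitrarily long or arbitrarily distant, its soft edge may turn into a hard one, and the rank need not be large. This uniformity comes from a rigidity estimate, based on a form of displacement convexity~\cite{mccann}, and from the fact that the loop equations preserve a class of exponentially localised kernels.

The explicit computations also use known ideas. A two-parameter description of rectangular matrix models appears in~\cite{difrancesco}, the device of differentiating a Chern-Simons resolvent in~\cite{suyama}, and the transport of equilibrium measures in~\cite{bfg}. The coefficients $F_1$ and $F_2$ have the shape found for formal matrix models in~\cite{ackm,ce,chekhov}. They are derived here directly.

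Section~\ref{sec:setting} sets up the integrals and finds their equilibrium measure (Proposition~\ref{prop:equilibrium}). Section~\ref{sec:expansion} states the uniform expansion (Proposition~\ref{prop:expansion}). Section~\ref{sec:limit} evaluates the high-rank limit (Proposition~\ref{prop:limit}), and Section~\ref{sec:beyond} the next two terms (Proposition~\ref{prop:corrections}). All proofs are gathered in Section~\ref{sec:proofs}.

\section{Gaussian integrals on Grassmannians}\label{sec:setting}
Let $M$ be one of the spaces (\ref{eq:spaces}), with $1\leq p\leq q$. Its rank is $p$ and its dimension is $d=\beta pq$. The roots $x_i\pm x_j$, $x_i$ and $2x_i$ have multiplicities $\beta$, $\beta(q-p)$ and $\beta-1$. As in~\cite{said}, the metric is normalised by $\Vert x\Vert^2=4\sum x_i^2$. The following notation is used throughout:
$$
\theta=\beta/2,\qquad s=\beta\sigma^2/4,\qquad P=ps,\qquad Q=qs,\qquad \kappa=Q-P.
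$$
By integration in polar coordinates~\cite[Chapter I, \S5]{helgason}, $Z(\sigma)$ is a constant multiple of
\begin{equation}\label{eq:polar}
\int_{0<x_1<\dots<x_p}e^{-\theta\sum x_i^2/s}\prod_{i<j}\big(\sinh(x_j-x_i)\sinh(x_j+x_i)\big)^{\beta}\prod_i\sinh^{\beta(q-p)}(x_i)\sinh^{\beta-1}(2x_i)\,dx,
\end{equation}
and $z(\sigma)$ is the same multiple of the integral in which each $\sinh$ is replaced by its argument. This defines the ratio $Z/z$ for every real $q\geq p$, and real values of $q$ are allowed from now on. Put
$$
u=\sinh^2x,\qquad V(u)=x^2.
$$
Up to a constant factor, the measure integrated in (\ref{eq:polar}) becomes
\begin{equation}\label{eq:gas}
\prod_{i<j}|u_i-u_j|^{2\theta}\prod_i u_i^{\theta(q-p+1)-1}(1+u_i)^{\theta-1}e^{-\theta V(u_i)/s}\,du_i .
\end{equation}
Write $\mu(g)=\int g\,d\mu$. The functional attached to (\ref{eq:gas}), on positive measures of mass $P$ on $[0,\infty)$, is
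\begin{equation}\label{eq:energy}
\cE(\mu)=\iint\log|u-v|\,\mu(du)\mu(dv)+\kappa\,\mu(\log u)-\mu(V).
\end{equation}
Its maximiser is described by two numbers $A,B>0$. Set
$$
a=(\sqrt B-\sqrt A)^2,\qquad b=(\sqrt B+\sqrt A)^2,\qquad \eta=B-A,
$$
and consider these functions of $y\geq0$:
$$
c=\cosh^2y,\qquad R=\sqrt{(c+a)(c+b)},\qquad n_\pm=\frac12\Big(1-\frac{c\pm\eta}{R}\Big).
$$
Finally, let
\begin{equation}\label{eq:m}
I_0=\int_0^\infty\frac{dy}{R},\qquad I_1=\int_0^\infty\frac{dy}{cR},\qquad m(u)=\int_0^\infty\frac{c\,dy}{(u+c)R}.
\end{equation}

\begin{proposition}\label{prop:equilibrium}
For $0<P\leq Q$, the equations
\begin{equation}\label{eq:AB}
P=\int_0^\infty n_+\,dy,\qquad Q=\int_0^\infty n_-\,dy
\end{equation}
have exactly one solution $A,B>0$. This solution is analytic in $(P,Q)$ and satisfies $\kappa=\eta I_0$, so that $A\leq B$. The measure
\begin{equation}\label{eq:mu}
\mu(du)=\frac{m(u)}{2\pi u}\sqrt{(u-a)(b-u)}\;du\qquad(a<u<b)
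\end{equation}
has mass $P$ and maximises (\ref{eq:energy}).
\end{proposition}

From now on, $A$, $B$ and $\mu$ have this meaning. In the variable $\tanh y$, the integrals $I_0$, $I_1$ and (\ref{eq:AB}) are elliptic. They become elementary when $P=Q$, and then $a=0$ and $b=e^{4P}-1$.

\section{A uniform expansion}\label{sec:expansion}
The next proposition treats $\sigma$ as the only small parameter. It places no restriction on the size of $P$ and $Q$.

\begin{proposition}\label{prop:expansion}
For each $\beta\in\{1,2,4\}$, there are continuous functions $F_0,F_1,\dots$ on $\{0<P\leq Q\}$ such that the remainders
$$
\mathcal R_n=\log\frac{Z(\sigma)}{z(\sigma)}-\sum_{j=0}^{n-1}s^{j-2}F_j(P,Q)
$$
satisfy, for all $1\leq p\leq q$,
\begin{align}
\label{eq:bound1}|\mathcal R_n|&\leq C_n\,pq\,\sigma^{2n}&&\text{if } n\geq1 \text{ and } \sigma>0,\\
\label{eq:bound2}|\mathcal R_n|&\leq C_n\,p\,\sigma^{2n-2}&&\text{if } n\geq2 \text{ and } 0<\sigma\leq1.
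\end{align}
The constant $C_n$ depends only on $n$.
\end{proposition}

When $p\to\infty$ with $p\sigma^2$ bounded, (\ref{eq:bound2}) gives $\mathcal R_n=O(p^{2-n})$ uniformly over $q\geq p$. When $p$ is fixed and $q\to\infty$ with $q\sigma^2$ bounded, (\ref{eq:bound1}) gives $\mathcal R_n=O(q^{1-n})$. The second regime includes the real, complex and quaternionic hyperbolic spaces of high dimension.

\section{The high-rank limit}\label{sec:limit}
Define
\begin{align}
\nonumber\cF(P,Q)={}&\frac12\Big(P^2\log\frac AP+Q^2\log\frac BQ+\kappa^2\log I_0+3PQ\Big)-\int_0^\infty y\tanh y\,(Qn_++Pn_-)\,dy\\
\label{eq:F}&-\frac14\int_0^\infty y^2\Big[1-\frac cR-\frac{P+Q}{c}+\frac{\eta^2}{R}\Big(\frac{I_0}{c}-I_1\Big)\Big]dy .
\end{align}
This function does not depend on $\beta$.

\begin{proposition}\label{prop:limit}
The leading coefficient is $F_0=\theta\cF$. In particular, let $p\to\infty$ with $p\sigma^2=t>0$ and $q/p\to\delta\in[1,\infty)$. Then
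\begin{equation}\label{eq:limit}
\lim\frac1{p^2}\log\frac{Z(\sigma)}{z(\sigma)}=\frac{8}{\beta t^2}\,\cF\Big(\frac{\beta t}4,\frac{\delta\beta t}{4}\Big).
\end{equation}
Moreover, there is an absolute constant $C$ such that, for all $1\leq p\leq q$ and all $\sigma>0$,
\begin{equation}\label{eq:relative}
\Big|\frac{\log(Z(\sigma)/z(\sigma))}{\theta s^{-2}\cF(P,Q)}-1\Big|\leq\frac Cq .
\end{equation}
The maximum of (\ref{eq:energy}) is $\cE(\mu)=\cF+\cE_0$, where
$$
\cE_0=\tfrac12\big(P^2\log P+Q^2\log Q-\kappa^2\log\kappa-3PQ\big).
$$
\end{proposition}

Take $P=\beta t/4$ and $Q=\delta P$. After the substitution $u=\sinh^2x$ and a rescaling of the mass, the functional $I_{BC}$ of~\cite{said} (with metric constant $4$) is $-\theta P^{-2}\cE$. The infimum left unevaluated there is therefore
$$
E_{BC}=-\theta P^{-2}(\cF+\cE_0).
$$

\section{Beyond the high-rank limit}\label{sec:beyond}
An asymptotic equivalent of $Z(\sigma)$ requires two more coefficients. Parametrise $[a,b]$ by $u=A+B+2\sqrt{AB}\cos\phi$, with $0\leq\phi\leq\pi$. Let $\omega=d\phi/\pi$ be the arcsine law, and let $\lambda=(\delta_a+\delta_b)/2$. For smooth functions on $[a,b]$, put
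$$
\langle g_1,g_2\rangle=\sum_{j\geq1}j\,\omega(g_1\cos j\phi)\,\omega(g_2\cos j\phi).
$$
Also define
$$
h(u)=\log\big((1+u)\,m(u)\big),\qquad \Gamma=-\frac1{24}\log\Big[m(a)\,m(b)\,I_0^2\Big(\frac{AB}{PQ}\Big)^2\Big].
$$

\begin{proposition}\label{prop:corrections}
The coefficients $F_1$ and $F_2$ are
\begin{align}
\label{eq:F1}F_1&=\frac{\theta-1}{2}\Big[P\log\frac AP+Q\log\frac BQ+\kappa\log I_0+(\lambda-\omega)(V)+2\mu(h)\Big],\\
\label{eq:F2}F_2&=\Gamma+\frac{(\theta-1)^2}{2\theta}\Big[\langle h,h\rangle-(\lambda-\omega)(h)-2\Gamma\Big].
\end{align}
Consequently, for all $1\leq p\leq q$ and $0<\sigma\leq1$, and with an absolute implied constant,
\begin{equation}\label{eq:equivalent}
Z(\sigma)=(2\pi\sigma^2)^{d/2}\exp\Big(\frac{\theta\cF}{s^2}+\frac{F_1}{s}+F_2+O(p\sigma^4)\Big).
\end{equation}
\end{proposition}

In terms of $t=p\sigma^2$, the error in (\ref{eq:equivalent}) is $O(t^2/p)$. For $\mathrm{SU}(p,q)$ one simply has $F_1=0$ and $F_2=\Gamma$.

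\section{Proofs of the main results}\label{sec:proofs}
The letter $C$, and the constants implied by $\asymp$, never depend on $p,q,s,P,Q$. They may depend on orders of derivatives, moments or expansions. The divided difference of $g$ is written $[g](u,v)=(g(u)-g(v))/(u-v)$, and $\nu^l$ denotes the $l$-fold product of a signed measure $\nu$. Much of the work is done in the coordinate
$$
w=\log(1+u)=2\log\cosh x,\qquad D=\partial_w=(1+u)\,\partial_u .
$$

\subsection{Proof of Proposition \ref{prop:equilibrium}}
Taking $\tanh y$ as the variable of integration gives $\int_0^\infty dy/(u+c)=2x/\sinh2x=V'(u)$. Hence, with $k(u)=uV'(u)=x\tanh x$,
\begin{equation}\label{eq:Vk}
V(u)=\int_0^\infty\log\Big(1+\frac uc\Big)dy,\qquad k(u)=\int_0^\infty\frac{u\,dy}{u+c}.
\end{equation}
Note also that
\begin{equation}\label{eq:Dk}
Dk=\frac12\Big(1+\frac{2x}{\sinh2x}\Big)\in\Big[\frac12,1\Big],\qquad\text{so that}\qquad \frac w2\leq k\leq w.
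\end{equation}

\subsubsection{The parameters}
For arbitrary $A,B>0$, let $N=(c+A+B+R)/2$. Then $N\geq c+\max(A,B)$, and
\begin{equation}\label{eq:N}
(N-A)(N-B)=cN,\qquad A+B+2\sqrt{AB}\cos\phi+c=N\Big|1+\frac{\sqrt{AB}}{N}e^{i\phi}\Big|^2 .
\end{equation}
It follows that
$$
\Phi(A,B):=\omega(V)=\int_0^\infty\log(N/c)\,dy\geq V(\max(A,B)).
$$
With respect to $(\log A,\log B)$, the gradient of $\log N$ is
\begin{equation}\label{eq:npm}
\Big(\frac{A(N-B)}{NR},\frac{B(N-A)}{NR}\Big)=(n_+,n_-),
\end{equation}
and its Hessian is
$$
\frac c{R^3}\begin{pmatrix}A(c+A+B)&-2AB\\-2AB&B(c+A+B)\end{pmatrix}.
$$
This is positive definite, because $(c+A+B)^2-4AB=R^2$. So $P\log A+Q\log B-\Phi$ has a negative definite Hessian in $(\log A,\log B)$. It tends to $-\infty$ at infinity, since $V\geq0$ and $V(u)\sim\frac14\log^2u$ for large $u$. It therefore has a unique critical point, which is the unique solution of (\ref{eq:AB}). The inverse function theorem gives analyticity, and subtracting the two equations gives $\kappa=\eta I_0$.

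Define
$$
\cA g(u)=\int[g](u,v)\,\omega(dv).
$$
Since $\omega(1/(u+c))=1/R$, formulas (\ref{eq:AB}) and (\ref{eq:Vk}) give
\begin{equation}\label{eq:Ak}
\omega(k)=P+Q,\qquad \cA k=m .
\end{equation}
In particular, $2Q\geq\omega(k)\geq\frac12k(b/2)$. By (\ref{eq:Dk}), this implies
\begin{equation}\label{eq:b}
\log(1+b)\leq16\,Q .
\end{equation}

\subsubsection{The equilibrium measure}
Let $\varsigma(dv)=\pi^{-1}\sqrt{(v-a)(b-v)}\,dv$ on $[a,b]$, so that $2v\,\mu(dv)=m(v)\,\varsigma(dv)$. For smooth functions on $[0,\infty)$ and all $u\geq0$,
\begin{gather}
\label{eq:cheb1}g(u)-\omega(g)=(u-A-B)\,\cA g(u)-\int[\cA g](u,v)\,\varsigma(dv),\\
\label{eq:cheb2}\tfrac12\,\varsigma(g_2'\,\cA g_1)=\langle g_1,g_2\rangle,\qquad \varsigma\big((\cA g)'\big)=(\lambda-\omega)(g).
\end{gather}
Indeed, by approximation and an affine change of variable, it suffices to take $[a,b]=[-1,1]$ and Chebyshev polynomials $T_j$. The identities then follow from $\cA T_j=U_{j-1}$, $\int[U_{j-1}](u,v)\,\varsigma(dv)=U_{j-2}(u)$, $T_j=uU_{j-1}-U_{j-2}$, $T_j'=jU_{j-1}$ and orthogonality.

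Let $r(\zeta)=\sqrt{(\zeta-a)(\zeta-b)}$, with $r(\zeta)\sim\zeta$ at infinity. Then $\int\varsigma(dv)/(\zeta-v)=\zeta-A-B-r(\zeta)$. The functions $k$ and $m$ are holomorphic off $(-\infty,-1]$, and (\ref{eq:cheb1}) with $g=k$ gives
$$
\int\frac{m(v)\,\varsigma(dv)}{\zeta-v}=k(\zeta)-P-Q-m(\zeta)\,r(\zeta).
$$
Let $\zeta\uparrow0$. Since $m(0)r(0)=-I_0\eta=-\kappa$, the mass of $\mu$ is $P$. The same identity can now be written
\begin{equation}\label{eq:W}
W(\zeta):=\frac\kappa\zeta+2\int\frac{\mu(dv)}{\zeta-v}=V'(\zeta)-\frac{m(\zeta)\,r(\zeta)}{\zeta}.
\end{equation}
Averaging the two boundary values on the cut gives
\begin{equation}\label{eq:EL}
\frac\kappa u+2\,\mathrm{p.v.}\!\int\frac{\mu(dv)}{u-v}=V'(u)\qquad(a<u<b).
\end{equation}
So there is a constant $\ell$ such that
\begin{equation}\label{eq:ell}
2\int\log|u-v|\,\mu(dv)+\kappa\log u-V(u)=\ell\qquad(a\leq u\leq b).
\end{equation}
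Off $[a,b]$, the derivative of the left-hand side is $-mr/u$. This is positive on $(0,a)$ and negative on $(b,\infty)$, so the left-hand side is at most $\ell$ on $(0,\infty)$. A compactly supported measure of finite energy which satisfies this equality on its support, and this inequality elsewhere, is the maximiser~\cite[Theorem I.3.3]{safftotik}. The proposition is proved.

\subsection{Proof of Proposition \ref{prop:expansion}}
Let $\Ex$ denote expectation for the probability measure proportional to (\ref{eq:gas}), and put
$$
L=s\sum_i\delta_{u_i},\qquad \nu=L-\mu,\qquad \gamma=\theta^{-1}-1 .
$$
The measure $\nu$ has mass zero. The integral $z$ is proportional to $s^{\theta pq}$. Also, $Z/z\to1$ as $s\to0$, by scaling and dominated convergence. Thus $\log(Z/z)$ is obtained by integrating, from $s=0$,
\begin{equation}\label{eq:derivative}
\frac{d}{ds}\log\frac Zz=\frac{\theta}{s^3}\big(\mu(V)-PQ+\Ex\,\nu(V)\big).
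\end{equation}
The task is to expand $\Ex\,\nu(V)$. Expectations are taken only for $q>p$. The coefficients will be constructed as continuous functions on the whole of $\{0<P\leq Q\}$, so the case $q=p$ follows by letting $q\downarrow p$. The proof has four parts.

\subsubsection{Rigidity}
Divide $(0,P]$ into the blocks $\mathcal I_i=((i-1)s,is]$, and let $X(\tau)=x_i$ for $\tau\in\mathcal I_i$. Let $Y$ be the positive increasing function on $(0,P]$ such that $\sinh^2Y$ carries Lebesgue measure to $\mu$. Put $\Delta=X-Y$.

\begin{lemma}\label{lem:rigidity}
For every integer $j\geq1$ and every $s>0$, one has $\Ex\int_0^P|\Delta|^j\,d\tau\leq C_j\,P\,(s+s^2)^{j/2}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:rigidity}:} By H\"older's inequality, it is enough to treat even $j$. Write the integrand of (\ref{eq:polar}) as $e^{-H}$. Then
$$
\frac s{2\theta}\,\partial_iH=x_i-\kappa\coth x_i-s\sum_{i'\neq i}\big(\coth(x_i-x_{i'})+\coth(x_i+x_{i'})\big)-s(2-\theta^{-1})\coth2x_i .
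$$
Let $\psi=\Delta^{j-1}$ and $\psi_i=\int_{\mathcal I_i}\psi\,d\tau$. The density $e^{-H}$ vanishes like a positive power on each wall of the chamber, so integration by parts gives
\begin{equation}\label{eq:ibp}
\Ex\sum_i\psi_i\,\partial_iH=(j-1)\,\Ex\int\Delta^{j-2}\,d\tau .
\end{equation}
In this proof, a prime denotes evaluation at a second point $\tau'$. Set
$$
\Omega_Y=(\psi-\psi')\coth(Y-Y')+(\psi+\psi')\coth(Y+Y').
$$
Define $\Omega_X$ in the same way outside $\mathcal D=\bigcup_i\mathcal I_i\times\mathcal I_i$. In the coordinate $x$, equation (\ref{eq:EL}) reads
$$
Y=\kappa\coth Y+\mathrm{p.v.}\!\int\big(\coth(Y-Y')+\coth(Y+Y')\big)\,d\tau' .
$$
Multiplying by $\psi$, integrating and symmetrising gives $\int\psi Y=\kappa\int\psi\coth Y+\frac12\iint\Omega_Y$. This step is legitimate for two reasons. The distribution of $Y$ has a bounded density of compact support, so its truncated Hilbert transforms converge in $L^2$. Also, $\psi$ is a piecewise smooth function of $Y$, so $\Omega_Y$ is integrable. Subtracting this identity from $\frac{s}{2\theta}\sum\psi_i\partial_iH$ yields
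\begin{align*}
\frac s{2\theta}\sum_i\psi_i\,\partial_iH={}&\int\Delta^j+\kappa\int\psi\,(\coth Y-\coth X)+\frac12\iint_{\mathcal D^c}(\Omega_Y-\Omega_X)\\
&+\frac12\iint_{\mathcal D}\Omega_Y-s(2-\theta^{-1})\int\psi\coth2X .
\end{align*}
The second and third terms on the right are non-negative. Indeed, $\coth$ decreases on each half-line, $X-X'$ and $Y-Y'$ have the same sign off $\mathcal D$, and $\psi\pm\psi'$ has the sign of $(X\pm X')-(Y\pm Y')$.

For the last two terms, let $\Psi=|\Delta|^{j-2}+|\Delta|^{j-1}$, and use $\coth x\leq1+1/x$ for $x>0$. If $\psi>0$ then $2X>\Delta$, so that $\psi\coth2X\leq\Psi$. If $\psi<0$ then $Y+Y'>|\Delta|$, so that $-\psi\coth(Y+Y')\leq\Psi$. On $\mathcal D$ one has $|Y-Y'|=|\Delta-\Delta'|$, so that $|(\psi-\psi')\coth(Y-Y')|\leq j(\Psi+\Psi')$. Since each block has length $s$, these bounds and (\ref{eq:ibp}) give
$$
\Ex\int\Delta^j\leq Cs\,\Ex\int\big(|\Delta|^{j-2}+|\Delta|^{j-1}\big).
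$$
By H\"older's inequality, the finite number $\alpha=(P^{-1}\Ex\int\Delta^j)^{1/j}$ satisfies $\alpha^2\leq Cs(1+\alpha)$. Hence $\alpha^2\leq C(s+s^2)$, which proves the lemma.

\subsubsection{The linearised equation}
For smooth $f$ and $g$ on $[0,\infty)$, define
$$
K_f(u,v)=\frac{uf(u)-vf(v)}{u-v},\qquad \cB f=\frac u{1+u}\,(Df-f),\qquad \cS g=\frac{\cA g}{m}.
$$
Multiplying (\ref{eq:EL}) by $uf(u)$ and integrating gives
\begin{equation}\label{eq:weak}
\mu^2(K_f)+\mu\big((\kappa-k)f\big)=0 .
\end{equation}
For $f=1$, this says $\mu(k)=PQ$. Together with (\ref{eq:Dk}), it implies
\begin{equation}\label{eq:moments}
\mu(w)\leq2PQ,\qquad \mu\Big(\frac u{1+u}\Big)\leq2P\min(1,Q).
\end{equation}
The operator $\cS$ inverts the linearisation of (\ref{eq:weak}). Precisely, if $f=\cS g$, then for all $u\geq0$,
\begin{equation}\label{eq:master}
(k(u)-\kappa)f(u)-2\int K_f(u,v)\,\mu(dv)=g(u)-\omega(g).
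\end{equation}
To check this, write
$$
K_f(u,v)\,\frac{m(v)}v=f(u)\,\frac{m(v)}v+[mf](u,v)-f(u)\,[m](u,v).
$$
Then integrate against $\varsigma(dv)$, and apply (\ref{eq:cheb1}) to $g$ and to $k$, using (\ref{eq:Ak}).

Let $J=[w_a,w_b]$ be the interval $[a,b]$ in the coordinate $w$. For points $u_1,\dots,u_l\geq0$, put
$$
\Lambda(u_1,\dots,u_l)=\text{length of }J\cap[\min w_i,\max w_i],\qquad \Theta(u_1,\dots,u_l)=1+\max_i\mathrm{dist}(w_i,J).
$$
Thus $\Lambda$ is the diameter of the projections of the $w_i$ on $J$. In particular, $\Lambda(S\cup S')\leq\Lambda(S)+\Lambda(S')$ whenever the finite sets $S$ and $S'$ have a common point.

\begin{lemma}\label{lem:operators}
The following estimates hold for all $0<P\leq Q$.
\begin{enumerate}
\item[(a)] For $j\geq0$, with $u'$ ranging over the convex hull of $\{u\}\cup[a,b]$,
$$
|D^j\cS g(u)|\leq C\sup_{u'}\Big(e^{-\Lambda(u,u')/4}\max_{1\leq i\leq j+1}|D^ig(u')|\Big).
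$$
\item[(b)] For $i,j\geq1$, with $w,w'$ the coordinates of $u,v$, and with $u'$ ranging between $u$ and $v$,
$$
|D_u^iD_v^jK_f(u,v)|\leq Ce^{-|w-w'|/2}\sup_{u'}\max_{1\leq l\leq i+j+1}|D^lf(u')|.
$$
\item[(c)] Every interval of length $1$ in the coordinate $w$ has $\mu$-measure at most $C$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:operators}:} Let $u_\tau=\tau u+(1-\tau)v$ and $\mathrm{sch}(x)=\sinh(x)/x$. Put
$$
\Pi(u,v)=\int_0^1\frac{d\tau}{1+u_\tau}=\frac{e^{-(w+w')/2}}{\mathrm{sch}((w-w')/2)} .
$$
By (\ref{eq:Dk}) and (\ref{eq:Ak}), $m(u)\asymp\int\Pi(u,v)\,\omega(dv)$. A change of variable gives
$$
\Pi(u,v)\,\omega(dv)=\frac{e^{-(w+w_b)/2}}{\pi}\,\frac{\tilde\omega(dw')}{\mathrm{sch}((w-w')/2)},\qquad
\tilde\omega(dw')=\frac{\mathbf 1_J(w')\,dw'}{\sqrt{(1-e^{w_a-w'})(1-e^{w'-w_b})}} .
$$
Every interval of length $2$ centred in $J$ has $\tilde\omega$-measure $\asymp1$. Indeed, if $|J|\leq1$, the density of $\tilde\omega$ is comparable to the arcsine density of $J$. If $|J|\geq1$, it lies between $1$ and $C(1+\mathrm{dist}(w',\partial J)^{-1/2})$.

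Now let $\varrho=\mathrm{dist}(w,J)$. For $w'\in J$, one has $|w-w'|=\varrho+\Lambda$, where $\Lambda=\Lambda(u,v)$. Therefore
$$
C^{-1}e^{-\Lambda/2}\leq\frac{e^{\varrho/2}}{(1+\varrho)\,\mathrm{sch}((w-w')/2)}\leq C(1+\Lambda)\,e^{-\Lambda/2}.
$$
Summing over unit intervals of $J$ gives
\begin{equation}\label{eq:local}
\int e^{\Lambda(u,v)/4}\,\Pi(u,v)\,\omega(dv)\asymp m(u)\asymp(1+\varrho)\,e^{-(\varrho+w+w_b)/2}.
\end{equation}
On $[a,b]$, this shows that $m(u)\leq C((1+u)(1+b))^{-1/2}$. So the density (\ref{eq:mu}) is at most $C(u(1+u))^{-1/2}$, which means that it is bounded in the coordinate $x$. Since $0\leq2x-w\leq2\log2$, part (c) follows.

For (a), let $\Sigma$ denote the supremum in the statement. Note that $\tau(1+u)\leq1+u_\tau$ and $\Lambda(u,u_\tau)\leq\Lambda(u,v)$. For $0\leq i\leq j$, it follows from (\ref{eq:local}) that
$$
(1+u)^i\,|(\cA g)^{(i)}(u)|\leq\int\!\!\int_0^1(1+u_\tau)^i\,|g^{(i+1)}(u_\tau)|\,d\tau\,\omega(dv)\leq C\,\Sigma\,m(u).
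$$
Also, $(1+u)^i|m^{(i)}|\leq i!\,m$ by (\ref{eq:m}). The quotient rule now gives (a).

For (b), let $\xi=uf$, and let $\Sigma$ denote the supremum in (b). Between $u$ and $v$, one has $(1+u')^{i+j}|\xi^{(i+j+1)}(u')|\leq C\Sigma$. Since $K_f=\int_0^1\xi'(u_\tau)\,d\tau$,
$$
(1+u)^i(1+v)^j\,|\partial_u^i\partial_v^jK_f|\leq C\Sigma\int_0^1\Big(\frac{\tau(1+u)}{1+u_\tau}\Big)^i\Big(\frac{(1-\tau)(1+v)}{1+u_\tau}\Big)^jd\tau .
$$
Both fractions are at most $1$. So the integral is at most $\min(1+u,1+v)\,\Pi(u,v)\leq e^{-|w-w'|/2}$. Finally, $D^i$ is a linear combination of the operators $(1+u)^{i'}\partial_u^{i'}$ with $1\leq i'\leq i$. This proves (b).

\subsubsection{Local kernels}
Consider a smooth function $G$ on $[0,\infty)^l$ which depends on $(P,Q)$, and whose derivatives are jointly continuous in the variables and in $(P,Q)$. Call $G$ a \emph{local kernel of order $l$} if there is $\varepsilon\in(0,1/4]$ such that
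\begin{equation}\label{eq:kernel}
|D_1^{j_1}\cdots D_l^{j_l}G|\leq C_{j_1,\dots,j_l}\,\Theta\,e^{-\varepsilon\Lambda}\qquad\text{whenever } j_1,\dots,j_l\geq1,
\end{equation}
where $\varepsilon$ and the constants do not depend on $(P,Q)$.

\begin{lemma}\label{lem:kernels}
Let $G$ be a local kernel of order $l\geq1$. There are continuous functions $g_j(P,Q)$, with $|g_j|\leq C_jP\min(1,Q)$, such that for every $n\geq1$ and $s\leq1$,
$$
\Big|\Ex\,\nu^l(G)-\sum_{l\leq j<n}s^jg_j(P,Q)\Big|\leq C_n\,P\,s^n .
$$
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:kernels}:} There are four steps.\\[0.1cm]
\textbf{Step 1 (a first bound).} For every local kernel of order $l$, and for $s\leq1$,
\begin{equation}\label{eq:apriori}
|\Ex\,\nu^l(G)|\leq CPs^{l/2}.
\end{equation}
To see this, write $\nu^l(G)$ as an integral over $(\tau_1,\dots,\tau_l)\in(0,P]^l$. The integrand is the oriented integral of $D_1\cdots D_lG$ over the box whose $i$-th side runs from $w(Y(\tau_i))$ to $w(X(\tau_i))$. This side has length at most $2|\Delta_i|$, where $\Delta_i=\Delta(\tau_i)$. Let $\Lambda_Y$ be the value of $\Lambda$ at the corner given by the $Y(\tau_i)$. On the box, both $\Theta$ and $(1+\Lambda_Y)/(1+\Lambda)$ are at most $\prod_i(1+2|\Delta_i|)$. Since $e^{-\varepsilon\Lambda}\leq C(1+\Lambda)^{-l}$,
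$$
|\nu^l(G)|\leq C\int(1+\Lambda_Y)^{-l}\prod_{i=1}^l|\Delta_i|\,(1+|\Delta_i|)^{l+1}\,d\tau_i .
$$
Fix one of the $\tau_i$. By Lemma~\ref{lem:operators}(c), the set $\{\Lambda_Y\leq\varrho\}$ has measure at most $C(1+\varrho)^{l-1}$ in the other variables. So the integral of $(1+\Lambda_Y)^{-l}$ over these variables is bounded. The arithmetic-geometric mean inequality then gives $|\nu^l(G)|\leq C\int|\Delta|^l(1+|\Delta|)^{l(l+1)}d\tau$, and Lemma~\ref{lem:rigidity} gives (\ref{eq:apriori}).\\[0.1cm]
\textbf{Step 2 (the loop equation).} Only $D_1\cdots D_lG$ affects $\nu^l(G)$. One may thus assume that $G$ vanishes when any variable is zero. Then $G$ and its derivatives grow at most polynomially in the $w_i$. Let $f=\cS_1G$, where the index means that the operator acts on the first variable. For $2\leq i\leq l$, put
$$
G_i=\frac{u_1}{1+u_1}\,D_if\,\Big|_{u_i=u_1}.
$$
Integrate by parts in (\ref{eq:gas}) along the vector field which moves a particle at $u$ with velocity $u\,\nu^{l-1}(f(u,\cdot))$. The factor $u$ removes the boundary term at zero. After multiplication by $s^2/\theta$, the result is
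$$
\Ex\Big[(L^2\otimes\nu^{l-1})(K_f)+(L\otimes\nu^{l-1})\big((\kappa-k)f+\gamma s\,\cB f\big)+\frac{s^2}\theta\sum_{i=2}^l(L\otimes\nu^{l-2})(G_i)\Big]=0 .
$$
Here $K$, $\cB$, $k$ and $L$ all refer to the first variable of $f$, and the last sum comes from differentiating the factors $\nu$. Substitute $L=\mu+\nu$ in the terms containing $K_f$ and $\kappa-k$, and use (\ref{eq:weak}) and (\ref{eq:master}). This gives
\begin{equation}\label{eq:loop}
\Ex\,\nu^l(G)=\Ex\,\nu^{l+1}(K_f)+\gamma s\,\Ex(L\otimes\nu^{l-1})(\cB f)+\frac{s^2}\theta\sum_{i=2}^l\Ex(L\otimes\nu^{l-2})(G_i).
\end{equation}
\textbf{Step 3 (locality is preserved).} By Lemma~\ref{lem:operators}(a), $f$ satisfies (\ref{eq:kernel}) with the same $\varepsilon$, and even with $j_1=0$ allowed. This uses $\Lambda(u,u_2,\dots)\leq\Lambda(u,u')+\Lambda(u',u_2,\dots)$, and the fact that $u'$ is no further from $J$ than $u$.

By Lemma~\ref{lem:operators}(b), $K_f$ is local of order $l+1$. Indeed, for $u'$ between $u$ and $v$, one has $\Lambda(u,v,u_2,\dots)\leq|w-w'|+\Lambda(u',u_2,\dots)$ and $\Theta(u',u_2,\dots)\leq\Theta(u,v,u_2,\dots)$.

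Each of $\cB f$ and $G_i$ is $u_1/(1+u_1)=1-e^{-w_1}$ times a function which satisfies (\ref{eq:kernel}) with $j_1=0$ allowed. Split the remaining factor $L$ in (\ref{eq:loop}) as $\mu+\nu$. The terms with $\nu$ involve the local kernels $\cB f$ and $G_i$. In the terms with $\mu$, the first variable is integrated out. If other variables remain, the result is local, because Lemma~\ref{lem:operators}(c) gives
$$
\int e^{-\varepsilon\Lambda(u,u_2,\dots)}\mu(du)\leq e^{-\varepsilon\Lambda(u_2,\dots)/2}\int e^{-\varepsilon\Lambda(u,u_2)/2}\mu(du)\leq Ce^{-\varepsilon\Lambda(u_2,\dots)/2}.
$$
If no variable remains, the result is a function of $(P,Q)$, bounded by $CP\min(1,Q)$ according to (\ref{eq:moments}). Such a term is said to have order zero. All these operations preserve continuity in $(P,Q)$, including at $P=Q$, because $\mu$ enters only through $u\mu=m\varsigma/2$.\\[0.1cm]
\textbf{Step 4 (iteration).} Equation (\ref{eq:loop}) replaces a term of order $l$ by terms with the following orders and factors, the last two being present only if $l\geq2$:
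\begin{equation}\label{eq:moves}
(l+1,\,1),\qquad(l,\,\gamma s),\qquad(l-1,\,\gamma s),\qquad(l-1,\,s^2/\theta),\qquad(l-2,\,s^2/\theta).
\end{equation}
Give the weight $2j+l$ to a term of order $l$ which carries the factor $s^j$. Each replacement raises the weight by at least one. After finitely many replacements, every term of positive order has weight at least $2n$, and is $O(Ps^n)$ by (\ref{eq:apriori}). The terms of order zero supply the $g_j$. They have $j\geq l$, since lowering the order by one costs at least one factor $s$. The lemma is proved.

\subsubsection{Conclusion of the proof}
The function $V$ is not a local kernel, because $DV=x\coth x$ is unbounded. One application of (\ref{eq:loop}) removes this difficulty. From now on, $f=\cS V$. Then
\begin{equation}\label{eq:first}
\Ex\,\nu(V)=\gamma s\,\mu(\cB f)+\gamma s\,\Ex\,\nu(\cB f)+\Ex\,\nu^2(K_f).
\end{equation}
The functions $DV$ and $Dk$ are smooth for $w\geq0$. As $w\to\infty$, the formula $x=w/2+\log(1+\sqrt{1-e^{-w}})$ gives $DV=w/2+\log2+O(we^{-w})$ and $Dk=1/2+O(we^{-w})$, and these estimates may be differentiated. Hence $Dk$ and $\chi=DV/Dk$ have bounded $D$-derivatives of every positive order.

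Fix $u$, and apply Lemma~\ref{lem:operators}(a) to $g=V-\chi(u)k$. Since $\cS k=1$, one has $\cS g=f-\chi(u)$. Moreover, $Dg(u')=(\chi(u')-\chi(u))\,Dk(u')$. So, on the convex hull of $\{u\}\cup[a,b]$ and for $i\geq1$,
$$
|D^ig(u')|\leq C\big(1+|w(u)-w(u')|\big)\leq C\big(\Theta(u)+\Lambda(u,u')\big).
$$
It follows that
$$
|f|\leq C(w+\Theta),\qquad |D^jf|\leq C_j\,\Theta\quad(j\geq1).
$$
By Lemma~\ref{lem:operators}(b), $K_f$ is local. So is $\cB f=(1-e^{-w})(Df-f)$, because in its derivatives an undifferentiated $f$ always comes with the factor $e^{-w}$. Also, $|\cB f|\leq Cw$ on $[a,b]$, so that $|\mu(\cB f)|\leq CPQ$ by (\ref{eq:moments}).

Apply Lemma~\ref{lem:kernels} to the last two terms of (\ref{eq:first}). This gives continuous functions $v_j(P,Q)$, with
$$
v_1=\gamma\,\mu(\cB f),\qquad |v_1|\leq CPQ,\qquad |v_j|\leq C_jP\min(1,Q)\quad(j\geq2),
$$
such that $\Ex\,\nu(V)=\sum_{j=1}^{n}s^jv_j+O(Ps^{n+1})$ for $s\leq1$. In that range $s\leq\min(1,Q)$, so
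\begin{equation}\label{eq:nuV}
\Big|\Ex\,\nu(V)-\sum_{j=1}^{n-1}s^jv_j\Big|\leq
\begin{cases}C_nPQ\,s^n&(n\geq1),\\ C_nP\,s^n&(n\geq2).\end{cases}
\end{equation}
The first of these bounds also holds for $s\geq1$. Indeed, $Q\geq s\geq1$ in that case, and $Y\leq CQ$ by (\ref{eq:b}). Lemma~\ref{lem:rigidity} then gives $|\Ex\,\nu(V)|\leq\Ex\int(2Y|\Delta|+\Delta^2)\leq CPQs$, while $s^j|v_j|\leq CPQs^n$ for $j<n$.

Finally, put $v_0=\mu(V)-PQ=\mu(V-k)$. Since $0\leq V-k\leq Cu^2$, the bound (\ref{eq:b}) gives $v_0=O(PQ^2)$ for $Q\leq1$. The functions
\begin{equation}\label{eq:Fj}
F_j(P,Q)=\theta\int_0^1\tau^{j-3}\,v_j(\tau P,\tau Q)\,d\tau\qquad(j\geq0)
\end{equation}
are therefore well defined and continuous. Insert (\ref{eq:nuV}) into (\ref{eq:derivative}), and integrate with $p$ and $q$ fixed. The two bounds give $|\mathcal R_n|\leq C_n\,pq\,s^n$ and $|\mathcal R_n|\leq C_n\,p\,s^{n-1}$. Since $s\leq\sigma^2$, these imply (\ref{eq:bound1}) and (\ref{eq:bound2}).

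\subsection{Proof of Proposition \ref{prop:limit}}
By continuity, it suffices to identify the coefficients for $P<Q$, so that $a>0$. Fix $q>p$ and let $s$ vary. A dot denotes $s\,d/ds$. By (\ref{eq:Fj}), $F_j$ is characterised by
\begin{equation}\label{eq:ode}
(s^{j-2}F_j)^{\displaystyle\cdot}=\theta\,s^{j-2}\,v_j,\qquad s^{j-2}F_j\to0\quad\text{as } s\to0 .
\end{equation}
For the limits at $s=0$, note that $b=O(s)$ by (\ref{eq:b}), and that $\int_0^\infty dy/c=1$. So (\ref{eq:m}), (\ref{eq:AB}) and (\ref{eq:npm}) give
\begin{equation}\label{eq:small}
A/P,\quad B/Q,\quad I_0,\quad m|_{[0,b]}\;=\;1+O(s).
\end{equation}
In such limits, the implied constants may depend on $p$ and $q$. Recall that $f=\cS V$, and write $\xi=uf$ and $K=K_f=[\xi]$.

\begin{lemma}\label{lem:flow}
As $s$ varies, the measure $\tilde\mu=\mu/s$ is transported by the flow $\dot u=\xi(u)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:flow}:} The mass of $\tilde\mu$ is $p$. Integrals of smooth functions against $\tilde\mu$ are smooth in $s$, as one sees in the variable $\phi$. For a fixed smooth $\varphi$, (\ref{eq:weak}) reads
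$$
\tilde\mu^2(K_\varphi)+\tilde\mu\big((q-p-k/s)\varphi\big)=0 .
$$
Differentiate this, and then choose $\varphi=\cS g$. By (\ref{eq:master}), $(\tilde\mu(g))^{\displaystyle\cdot}=\tilde\mu(uV'\,\cS g)$. By (\ref{eq:cheb2}), the right-hand side equals $s^{-1}\langle g,V\rangle$, which is symmetric in $g$ and $V$. Hence $(\tilde\mu(g))^{\displaystyle\cdot}=\tilde\mu(\xi g')$. This is the continuity equation of the smooth vector field $\xi$, and the lemma follows.

\subsubsection{The energy}
Differentiate $s^{-2}\cE(\mu)=\tilde\mu^2(\log|u-v|)+(q-p)\,\tilde\mu(\log u)-s^{-1}\tilde\mu(V)$ along the flow. The terms due to the flow cancel by (\ref{eq:weak}), which leaves $s^{-2}\mu(V)$. Also, $s^{-2}\cE_0-pq\log s$ is constant. Therefore
\begin{equation}\label{eq:energyode}
\big(s^{-2}(\cE(\mu)-\cE_0)\big)^{\displaystyle\cdot}=s^{-2}\,v_0 .
\end{equation}
Integrating (\ref{eq:ell}) against $\mu$ gives
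\begin{equation}\label{eq:three}
2\,\cE(\mu)=P\ell+\kappa\,\mu(\log u)-\mu(V).
\end{equation}
These three terms are computed in turn.

One has $\omega(\log u)=\log B$, and $\omega(\log|u-v|)=\frac12\log AB$ for $v\in[a,b]$. So integrating (\ref{eq:ell}) against $\omega$ gives
\begin{equation}\label{eq:ellvalue}
\ell=P\log A+Q\log B-\Phi .
\end{equation}
Next, $\omega_0(du)=\eta\,\omega(du)/u$ is, in the variable $\phi$, the Poisson kernel of the point $-\sqrt{A/B}$. By (\ref{eq:N}) and the Poisson formula, for $v\in[a,b]$,
$$
\omega_0(\log|u-v|)=\log v+\frac12\log\frac AB,\qquad \omega_0(\log u)=\log\frac{\eta^2}{B},\qquad \omega_0(V)=\Phi+2\Phi_A,
$$
where $\Phi_A=\int_0^\infty\log(1-A/N)\,dy$. So integrating (\ref{eq:ell}) against $\omega_0$ gives
$$
\mu(\log u)=Q\log B-\kappa\log\eta+\Phi_A .
$$
Define $\Phi_B$ in the same way. By (\ref{eq:N}), $\Phi+\Phi_A+\Phi_B=0$. Using $\kappa=\eta I_0$, formula (\ref{eq:three}) becomes
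\begin{equation}\label{eq:almost}
2\,(\cE(\mu)-\cE_0)=P^2\log\frac AP+Q^2\log\frac BQ+\kappa^2\log I_0+3PQ+Q\Phi_A+P\Phi_B-\mu(V).
\end{equation}
As $s\to0$, one has $\Phi_A=-P+O(s^2)$, $\Phi_B=-Q+O(s^2)$ and $\mu(V)=PQ+O(s^3)$. With (\ref{eq:small}), this shows that (\ref{eq:almost}) is $O(s^3)$. Comparing (\ref{eq:energyode}) with (\ref{eq:ode}) now gives $F_0=\theta(\cE(\mu)-\cE_0)$.

Since $dN/dc=N/R$, formulas (\ref{eq:N}) and (\ref{eq:npm}) give $\partial_y\log(1-A/N)=2n_+\tanh y$. The same holds with $B$ and $n_-$. Integration by parts yields
\begin{equation}\label{eq:PhiAB}
Q\Phi_A+P\Phi_B=-2\int_0^\infty y\tanh y\,(Qn_++Pn_-)\,dy .
\end{equation}

\subsubsection{The second moment}
Let $U(y)=\mu(\log(1+u/c))$. This function is even, and it decays exponentially together with its derivatives. By (\ref{eq:Vk}),
\begin{equation}\label{eq:U}
\mu(V)=\int_0^\infty U\,dy=\frac12\int_0^\infty y^2\,U''\,dy,\qquad \int_0^\infty U''\,dy=0 .
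\end{equation}
Consider the operator $\mathcal L=2\zeta(1+\zeta)\partial_\zeta+1+2\zeta$. It satisfies $\mathcal LV'=\frac12\partial_x^2(x^2)=1$. The function $r\,(1-\mathcal LW)$ is holomorphic off $[a,b]\cup\{0\}$. Near $[a,b]$ it equals $r\,\mathcal L(mr/\zeta)$ by (\ref{eq:W}), so it extends holomorphically across $[a,b]$. At zero, it has a simple pole with residue $-\eta\kappa$. At infinity, $\mathcal LW=O(1/\zeta)$. By Liouville's theorem, there is a constant $\alpha$ such that
$$
r(\zeta)\,(1-\mathcal LW(\zeta))=\zeta-\alpha-\eta\kappa/\zeta .
$$
Put $\zeta=-c$, so that $r(\zeta)=-R$. From the definition of $W$,
$$
\mathcal LW(-c)=-\tfrac12\,\partial_y\big(\sinh(2y)\,W(-c)\big)=\partial_y\big(U'+(P+Q)\tanh y\big).
$$
Hence
$$
U''=1-\frac{P+Q}{c}-\frac{c+\alpha-\eta\kappa/c}{R}.
$$
By (\ref{eq:AB}), the last identity in (\ref{eq:U}) reads $\alpha I_0=\eta\kappa I_1$, that is, $\alpha=\eta^2I_1$. Thus $U''$ is the square bracket in (\ref{eq:F}). Together with (\ref{eq:almost}), (\ref{eq:PhiAB}) and (\ref{eq:U}), this proves $\cE(\mu)-\cE_0=\cF$, and hence $F_0=\theta\cF$.

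The identity $\cE(\mu)=\cF+\cE_0$ extends to $P=Q$. Indeed, (\ref{eq:three}) and (\ref{eq:ellvalue}) remain valid there, and the expression found for $\kappa\,\mu(\log u)$ tends to zero with $\kappa$.

\subsubsection{Conclusion of the proof}
The limit (\ref{eq:limit}) follows from (\ref{eq:bound1}) with $n=1$ and from the continuity of $\cF$.

For (\ref{eq:relative}), the power series of $\operatorname{artanh}$ gives $x(1-\frac13\tanh^2x)\geq\tanh x$, which means $V-k\geq k^2/3$. By the Cauchy-Schwarz inequality, $v_0\geq\mu(k)^2/3P=PQ^2/3$. Then (\ref{eq:Fj}) gives $\cF\geq PQ^2/3$, so that $s^{-2}\cF\geq pq^2s/3$. Dividing (\ref{eq:bound1}), with $n=1$, by this lower bound proves (\ref{eq:relative}).

\subsection{Proof of Proposition \ref{prop:corrections}}
The notation of the previous proof is kept, and functions of $u$ are now differentiated along the flow of Lemma~\ref{lem:flow}. The endpoints $a$ and $b$ follow this flow, and $(\log|u-v|)^{\displaystyle\cdot}=K(u,v)$. The density $\tilde\rho$ of $\tilde\mu$ satisfies $(\log\tilde\rho)^{\displaystyle\cdot}=-\xi'$. By (\ref{eq:mu}), the following identities hold on $(a,b)$, and by continuity on $[a,b]$:
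\begin{equation}\label{eq:mdot}
\Big(\log\frac{m(u)}{su}\Big)^{\displaystyle\cdot}=-\xi'(u)-\lambda(K(u,\cdot)),\qquad \dot h(u)=1-\cB f(u)-\lambda(K(u,\cdot)).
\end{equation}

\subsubsection{The coefficient $F_1$}
Since $\cB f=\xi'-\xi/u-\xi/(1+u)$, the derivative of $\tilde\mu(\log(u(1+u)\tilde\rho))$ is $-\tilde\mu(\cB f)$. Evaluate (\ref{eq:ell}) at $a$ and $b$, and use (\ref{eq:ellvalue}) and $ab=\eta^2$. This gives
$$
\mu\big(\log((u-a)(b-u))\big)=P\log A+Q\log B-\kappa\log\eta+(\lambda-\omega)(V).
$$
Let $\Sigma$ be the square bracket in (\ref{eq:F1}). By (\ref{eq:mu}) and the last identity, $\Sigma/2s$ differs from $\tilde\mu(\log(u(1+u)\tilde\rho))$ by a quantity independent of $s$. So the derivative of $(\theta-1)\Sigma/2s$ is $(1-\theta)\,\tilde\mu(\cB f)=\theta s^{-1}v_1$. Moreover, $\Sigma=O(s^2)$, by (\ref{eq:small}) and because $\lambda-\omega$ annihilates affine functions. Now (\ref{eq:F1}) follows from (\ref{eq:ode}).

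\subsubsection{The coefficient $F_2$}
Define
$$
\nu_1(g)=\mu(\cB\cS g),\qquad \cC(G)=\int u\,(\partial_2\cS_1G)(u,u)\,\mu(du).
$$
Starting from (\ref{eq:first}), the list (\ref{eq:moves}) leaves three ways to reach order zero with total factor $s^2$. The third replacement can be applied once to $\nu(\cB f)$ or twice to $\nu^2(K)$, or the fifth can be applied once to $\nu^2(K)$. Therefore
\begin{equation}\label{eq:v2}
\theta\,v_2=\cC(K)+\frac{(\theta-1)^2}{\theta}\big(\nu_1(\cB f)+\nu_1^2(K)\big).
\end{equation}

Consider the first term. By (\ref{eq:cheb2}), $\cC(g_1\otimes g_2)=\langle g_1,g_2\rangle$. For $g(u)=1/(\zeta-u)$, one has $[g]=g\otimes g$. The Fourier coefficients of $g$ form a geometric sequence, and summing the series gives
$$
\cC([g])=\frac{(b-a)^2}{16\,r(\zeta)^4}=\frac1{16}\big(g'(a)+g'(b)-2[g](a,b)\big).
$$
Since $\xi$ is holomorphic near $[a,b]$, Cauchy's formula yields
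\begin{equation}\label{eq:CK}
\cC(K)=\frac1{16}\big(\xi'(a)+\xi'(b)-2K(a,b)\big)=\frac14\big(\lambda^2(K)-K(a,b)\big).
\end{equation}
On the other hand, (\ref{eq:mdot}) at $a$ and $b$ gives
$$
\Big(\log\frac{m(a)\,m(b)\,(b-a)^4}{s^2\,ab}\Big)^{\displaystyle\cdot}=-\frac32\big(\xi'(a)+\xi'(b)\big)+3K(a,b)=-24\,\cC(K).
$$
Here $(b-a)^2=16AB$ and $ab=\kappa^2/I_0^2$. So this logarithm differs from $-24\,\Gamma$ by a constant, and
\begin{equation}\label{eq:Gammadot}
\dot\Gamma=\cC(K).
\end{equation}

For the second term of (\ref{eq:v2}), the identities (\ref{eq:cheb2}) give
$$
\nu_1(g)=\tfrac12\,\varsigma\big((\cA g)'-h'\cA g\big)=\tfrac12(\lambda-\omega)(g)-\langle g,h\rangle .
$$
Thus $\nu_1=\lambda/2-\pi_h$, where $\pi_h$ is the signed measure $g\mapsto\omega(g)/2+\langle g,h\rangle$. For $u,v\in[a,b]$ with angles $\phi,\phi'$, recall the expansion
$$
\log|u-v|=\log\frac{b-a}4-\sum_{j\geq1}\frac2j\cos j\phi\,\cos j\phi' .
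$$
Consider the signed measures $\pi_0$ of mass $1/2$ which have a smooth density with respect to $\omega$. Completing the square in each Fourier mode shows that $\pi_0(h)+\pi_0^2(\log|u-v|)$ is maximal at $\pi_0=\pi_h$, and that the maximum is
$$
\mathcal M=\frac14\log\frac{b-a}4+\frac12\,\omega(h)+\frac12\langle h,h\rangle .
$$
The flow preserves this class of measures. Transporting the maximiser from a given value of $s$ therefore produces a smooth lower bound for the smooth function $\mathcal M$, with equality at that value. The two derivatives must agree there, so
$$
\dot{\mathcal M}=\pi_h(\dot h)+\pi_h^2(K).
$$
Now use (\ref{eq:mdot}), the symmetry of $K$, and the fact that $\nu_1$ has mass zero:
\begin{align*}
\big(\mathcal M-\tfrac12\lambda(h)\big)^{\displaystyle\cdot}&=\pi_h^2(K)-\nu_1(\dot h)=\pi_h^2(K)+\nu_1(\cB f)+(\nu_1\otimes\lambda)(K)\\
&=\nu_1(\cB f)+\nu_1^2(K)+\tfrac14\,\lambda^2(K).
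\end{align*}
Subtract $\frac14(\log(b-a))^{\displaystyle\cdot}=\frac14K(a,b)$, and apply (\ref{eq:CK}) and (\ref{eq:Gammadot}). This gives
\begin{equation}\label{eq:last}
\Big(\tfrac12\langle h,h\rangle-\tfrac12(\lambda-\omega)(h)-\Gamma\Big)^{\displaystyle\cdot}=\nu_1(\cB f)+\nu_1^2(K).
\end{equation}
By (\ref{eq:v2}), (\ref{eq:Gammadot}) and (\ref{eq:last}), the right-hand side of (\ref{eq:F2}) has derivative $\theta v_2$. It tends to zero with $s$, by (\ref{eq:small}) and because $\langle h,h\rangle\leq(b-a)^2\sup|h'|^2=O(s^2)$. So (\ref{eq:F2}) follows from (\ref{eq:ode}).

Both (\ref{eq:F1}) and (\ref{eq:F2}) extend to $P=Q$ by continuity. For the term $\mu(h)$, this is seen from $\mu(h)=Ph(0)+\frac12\varsigma(m\,[h](\cdot,0))$. Finally, (\ref{eq:equivalent}) is the case $n=3$ of (\ref{eq:bound2}).

\begin{thebibliography}{99}
\bibitem{shbv} S. Said, H. Hajri, L. Bombrun and B. C. Vemuri, ``Gaussian distributions on Riemannian symmetric spaces: statistical learning with structured covariance matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
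\bibitem{marino} M. Mari\~no, ``Chern-Simons theory, matrix integrals, and perturbative three-manifold invariants,'' \emph{Commun. Math. Phys.}, vol. 253, 2005.
\bibitem{said} S. Said, ``Gaussian integrals on symmetric spaces (the complex case and beyond),'' arXiv:2505.22672, 2025.
\bibitem{hsm} S. Heuveline, S. Said and C. Mostajeran, ``Gaussian distributions on Riemannian symmetric spaces, random matrices, and planar Feynman diagrams,'' arXiv:2106.08953, 2021.
\bibitem{shm} S. Said, S. Heuveline and C. Mostajeran, ``Riemannian statistics meets random matrix theory: towards learning from high-dimensional covariance matrices,'' arXiv:2203.00204, 2022.
\bibitem{st} L. Santilli and M. Tierz, ``Riemannian Gaussian distributions, random matrix ensembles and diffusion kernels,'' arXiv:2011.13680, 2020.
\bibitem{johansson} K. Johansson, ``On fluctuations of eigenvalues of random Hermitian matrices,'' \emph{Duke Math. J.}, vol. 91, 1998.
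\bibitem{bg} G. Borot and A. Guionnet, ``Asymptotic expansion of $\beta$ matrix models in the one-cut regime,'' \emph{Commun. Math. Phys.}, vol. 317, 2013.
\bibitem{mccann} R. J. McCann, ``A convexity principle for interacting gases,'' \emph{Adv. Math.}, vol. 128, 1997.
\bibitem{difrancesco} P. Di Francesco, ``Rectangular matrix models and combinatorics of colored graphs,'' arXiv:cond-mat/0208037, 2002.
\bibitem{suyama} T. Suyama, ``Notes on planar resolvents of Chern-Simons-matter matrix models,'' arXiv:1605.09110, 2016.
\bibitem{bfg} F. Bekerman, A. Figalli and A. Guionnet, ``Transport maps for $\beta$-matrix models and universality,'' \emph{Commun. Math. Phys.}, vol. 338, 2015.
\bibitem{ackm} J. Ambj{\o}rn, L. Chekhov, C. F. Kristjansen and Yu. Makeenko, ``Matrix model calculations beyond the spherical limit,'' \emph{Nucl. Phys. B}, vol. 404, 1993.
\bibitem{ce} L. Chekhov and B. Eynard, ``Matrix eigenvalue model: Feynman graph technique for all genera,'' \emph{J. High Energy Phys.}, no. 12, 026, 2006.
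\bibitem{chekhov} L. Chekhov, ``Logarithmic potential $\beta$-ensembles and Feynman graphs,'' arXiv:1009.5940, 2010.
\bibitem{helgason} S. Helgason, \emph{Groups and Geometric Analysis}. Academic Press, 1984.
\bibitem{safftotik} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\end{thebibliography}

\end{document}
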